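# A Simpler Deterministic Algorithm for Linear Programming in Low Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chan [*ACM Trans. Algorithms*, 2018] showed that a linear program with $n$ constraints and $d\ge 2$ variables can be solved deterministically in $O(d)^{d/2}(\log d)^{3d}n$ time on the real RAM. The hard part of his proof is an ε-net construction that uses two nested recursions on sensitive approximations. We give a short, self-contained proof of the same bound. Our net is obtained by repeatedly pairing neighboring constraints in a list and greedily discarding one constraint from each pair.

## 1 Introduction

We consider deterministic algorithms for *linear programming* on the *real RAM* whose running time is linear in the number $n$ of constraints. Megiddo [9] gave the first such algorithm for every fixed number $d$ of variables. Later work reduced the dependence on $d$, most successfully by derandomizing Clarkson's sampling algorithms [4]. Table 1 lists the main steps. Throughout, $d\ge2$, logarithms are base 2, and all hidden constants are absolute.

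| Source | Time |
|---|---|
| Megiddo [9] | $2^{O(2^d)}n$ |
| Chazelle and Matoušek [3] | $O(d)^{7d}(\log d)^d n$ |
| Brönnimann, Chazelle, and Matoušek [1] | $O(d)^{5d}(\log d)^d n$ |
| Chan [2] | $O(d)^{d/2}(\log d)^{3d}n$ |
| this paper (new proof) | $O(d)^{d/2}(\log d)^{3d}n$ |

Table 1: Some deterministic bounds that are linear in $n$.

Deterministic strongly polynomial algorithms have recently been announced. Li, Tang, and Fang [7], building on a 2026 result of OpenAI, report $O(dn^2+n^{50})$ operations. That bound is far from linear in $n$, so it does not subsume Chan's. We make no use of those results.

Chan's proof needs ε-nets for $\varepsilon\approx1/d$. To compute them quickly, he examines only *shallow* points, which violate few constraints. The obstacle is that a point can be shallow in the whole input and deep in one of the groups into which the input is divided. He overcomes it with a three-way recursion that finds balanced divisions while tracking a changing bound on the depth. A second recursion then merges and reduces the *sensitive approximations* of [1].

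Two observations shorten the proof:

1. *Deep points need no separate treatment.* Keep the constraints in a list. The constraints violated by any point can be cut, in list order, into pieces of size at most $k$. Each piece is the violator set of a shallow point with respect to an *interval* of the list. A halving that balances the shallow sets of all intervals therefore balances every violator set. The input can now be grouped arbitrarily, and a single loop replaces both recursions and the sensitive approximations.

2. *Heavy constraints need no separate treatment.* Each halving keeps one of every two paired neighbors, so it cannot erase a long run of copies of one constraint. Clarkson's reweighting algorithm then stops after $O(d\log d)$ iterations. Chan obtains this by maintaining an extra set of heavy constraints.

The other ingredients are known, and we include their short proofs. The outer algorithm is Clarkson's [4]. The ideas of limiting the multiplicities and recursing, and of examining only shallow points, are from Chan [2]. Repeated halving in groups goes back to Matoušek [8] and to Chazelle and Matoušek [3], and halving with relative error appears in [1, 6]. The greedy rule is the method of conditional expectations [10, 12]. Shallow vertices are counted by the arguments of Clarkson and Shor [5] and Seidel [11].

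## 2 Clarkson's Reweighting Algorithm

We are to minimize a linear function over the intersection of a set $H$ of $n$ halfspaces in $\mathbb R^d$. By standard symbolic techniques,[^1] we may restrict all points to a box $Q$, and assume that no point lies on more than $d$ of the hyperplanes bounding $Q$ and the members of $H$. Ties in the objective are broken lexicographically. Each subset of $H$ is then infeasible or has a unique optimum.

[^1]: Take $Q=[-M,M]^d$ and relax the $i$-th constraint by $\eta^i$, with $M$ symbolically large and $\eta>0$ symbolically small. This does not change feasibility. Each geometric test involves $O(d)$ constraints and costs $d^{O(1)}$. Setting $\eta=0$ in the answer gives an optimum $p_0+Mp_1$ over the box. The original program is unbounded if the objective decreases along $p_1$. Otherwise, one scan of the constraints finds a value of $M$ for which $p_0+Mp_1$ is feasible, and hence optimal.

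We work with *lists* of constraints. Repetitions are allowed and count as separate entries.

**Definition 2.1.** For a list $W$ and a point $p\in Q$, let $V_p(W)$ be the set of entries of $W$ that $p$ violates. A sublist $R$ is an *ε-net* of $W$ if $|V_p(W)|\le\varepsilon|W|$ for every $p\in Q$ with $V_p(R)=\emptyset$.

Set
$$\varepsilon=\frac1{3(d+1)},\qquad t=(d+1)(L+1)+1,$$
where $L$ is the smallest positive integer for which $2^{(L-1)/2}\ge4t$. Thus $L=O(\log d)$.

Suppose that, for some integer $b\ge 1$ and some $Z\ge1$, we can solve instances with at most $b$ constraints in $O(Z)$ time. Suppose also that a routine **Net**$(W)$ returns, in $O(Z|W|)$ time, a sublist $R$ such that:

- **(N1)** $R$ is an ε-net of $W$;
- **(N2)** $|R|\le\max\{b,\lceil|W|/2^L\rceil\}$;
- **(N3)** $R$ contains at least one of any $2^{L+1}$ consecutive entries of $W$.

Section 3 supplies both routines. The main algorithm is as follows.

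```
LP(H):
0.  if |H| ≤ b then solve H directly and return the answer
1.  W = the constraints of H, listed in any order
2.  repeat {
3.      R = Net(W)
4.      p = LP(the set of constraints occurring in R)
5.      if p = "infeasible" or V_p(W) = ∅ then return p
6.      replace each entry in V_p(W) by two adjacent copies of it
    }
```

**Lemma 2.2.** *Given the two routines above,* **LP**$(H)$ *returns the correct answer in $d^{O(1)}Zn$ time.*

*Proof.* We use induction on $n$. Let $n>b$, and suppose for the moment that the recursive calls return correct answers. Since $R\subseteq H$, any answer returned in line 5 is then correct.

Let $K$ be the convex set of points of $Q$ that are strictly better than the optimum of $H$, with $K=Q$ if $H$ is infeasible. No point of $K$ satisfies all of $H$. By Helly's theorem, there is a set $B\subseteq H$ of at most $d+1$ constraints such that every point of $K$ violates a member of $B$.

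Whenever line 6 is reached, $p$ is optimal for a subset of $H$ but infeasible for $H$, so $p\in K$. Some member of $B$ is therefore doubled. A constraint that has been doubled $L+1$ times occupies $2^{L+1}$ consecutive entries. By (N3) it occurs in every later $R$, and is never violated again. Hence line 6 is executed at most $(d+1)(L+1)$ times, and there are at most $t$ iterations.

By (N1), each execution of line 6 multiplies $|W|$ by at most $1+\varepsilon$. So at all times
$$|W|\le e^{(L+1)/3}n\le2^{(L+1)/2}n=d^{O(1)}n .$$
By (N2) and the choice of $L$,
$$|R|\le\max\{b,\lceil n/(4t)\rceil\}\le\max\{b,\ n/(2t)\}<n .$$
This bound on $|R|$ uses only the correctness of the calls in earlier iterations. The induction hypothesis thus applies to each call in turn.

Apart from calls on more than $b$ constraints, an iteration costs $d^{O(1)}Zn$. The running time therefore satisfies
$$T(n)\le t\,T(n/(2t))+d^{O(1)}Zn ,$$
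which gives $T(n)=d^{O(1)}Zn$. □

## 3 ε-Nets by Pairing

We first recall how to list the shallow violator sets. A *vertex* of a set of constraints is a point of $Q$ that is the unique common point of $d$ hyperplanes, each bounding a constraint or $Q$.

**Fact 3.1.** *Let $d\le k\le b$, and let $G$ be a list of at most $b$ constraints. In $O(bk/d^2)^{d/2}\,b^{O(1)}$ time we can*

(a) *solve the linear program $G$, and*

(b) *compute a family of $O(bk/d^2)^{d/2}$ sets, each consisting of at most $k$ entries of $G$, that includes every set $V_p(G)$ of size at most $k$.*

*Proof.* First assume that $G$ has no repetitions. Call a vertex *shallow* if it violates at most $k$ constraints.

*Counting* [5, 11]. At most $3b$ halfspaces define $G$ and $Q$. Keep each independently with probability $q=d/(d+k)$, and let $P$ be the intersection of those kept. A shallow vertex is a vertex of $P$ with probability at least $q^d(1-q)^k\ge q^de^{-d}$.

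Fix a generic upward direction. Among the $d$ edges at a vertex of $P$, some $\lceil d/2\rceil$ all go up or all go down. The vertex is thus the unique lowest or highest point of a face cut out by $\lfloor d/2\rfloor$ kept hyperplanes. So $P$ has at most $2\binom{3b}{\lfloor d/2\rfloor}q^{\lfloor d/2\rfloor}$ vertices in expectation. The number of shallow vertices is therefore at most
$$2e^d\binom{3b}{\lfloor d/2\rfloor}q^{-\lceil d/2\rceil}=O(b/d)^{\lfloor d/2\rfloor}\,O(k/d)^{\lceil d/2\rceil}=O(bk/d^2)^{d/2}.$$

*Listing.* Start with the corners of $Q$ and insert the constraints one at a time, maintaining the shallow vertices. Let $v$ be a new shallow vertex, lying on the hyperplane just inserted. Its other $d-1$ hyperplanes meet in a line. Follow this line from $v$ until it first meets another old hyperplane, possibly one of $Q$. The point reached is an old shallow vertex, since we have crossed no old hyperplane.

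Thus every new shallow vertex arises from an old one by exchanging one of its $d$ hyperplanes for the new hyperplane. We try all exchanges, and discard duplicates and anything that is not a shallow vertex. Each insertion costs $b^{O(1)}$ per old shallow vertex.

For (a), return the best vertex that violates nothing, or "infeasible" if there is none.

For (b), let $|V_p(G)|\le k$. Reverse the constraints that $p$ violates, and take a vertex $v$ of the resulting closed polytope in $Q$, which contains $p$. Then $V_p(G)$ consists of $V_v(G)$ together with some of the at most $d$ constraints tight at $v$. In particular, $v$ is shallow. So $2^d$ candidate sets per shallow vertex suffice.

If $G$ has repetitions, apply this to its distinct constraints and expand each candidate to include all copies. In either case, discard candidates with more than $k$ entries. □

We now fix
$$\lambda=\frac1{4L},\qquad k=\lceil Cd\log^3d\rceil,\qquad b=\frac{2k}{\varepsilon}=6(d+1)k,$$
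where $C$ is a sufficiently large absolute constant. Note that $b$ is even. Since $bk/d^2=O(d\log^6d)$ and $b^{O(1)}=2^{O(d)}$, the time in Fact 3.1 is at most
$$Z=O(d)^{d/2}(\log d)^{3d},$$
and $Z$ keeps this form when multiplied by $b^{O(1)}$.

To *halve* a list means to pair its entries as $(1,2),(3,4),\dots$ and keep exactly one entry from each pair. An unpaired last entry is also kept. The next lemma is the key step. It examines only shallow sets, but its conclusion holds for all points.

**Lemma 3.2.** *In $O(Z)$ time we can halve a list $G$ of at most $b$ entries to a list $G'$ such that, for every $p\in Q$,*
$$|V_p(G)|-2|V_p(G')|\ \le\ 2\lambda\,\bigl(|V_p(G)|+k\bigr).$$

*Proof.* Apply Fact 3.1(b) to each of the at most $b^2$ intervals of consecutive entries of $G$. Let $\mathcal F$ be the union of the resulting families. We have $\ln|\mathcal F|=O(d\log b)=O(d\log(Cd))$, while $\lambda^2k=\Omega(Cd\log d)$. For $C$ large enough, therefore, $|\mathcal F|\le e^{\lambda^2k}$.

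Give an entry $h$ the weight $w(h)=1$ while it is undecided, $1-\lambda$ once it is kept, and $1+\lambda$ once it is discarded. Define
$$\Phi=\sum_{S\in\mathcal F}\ \prod_{h\in S}w(h).$$
We decide the pairs one at a time, always making the choice that gives the smaller $\Phi$. This takes $|\mathcal F|\,b^{O(1)}$ time in all.

Averaged over the two choices for a pair, the term of $S$ is multiplied by $1-\lambda^2$ if $S$ contains both entries, and by $1$ otherwise. So $\Phi$ never increases. Keeping an unpaired entry does not increase it either. At the end, every term is at most the initial value $|\mathcal F|\le e^{\lambda^2k}$.

Suppose that $S\in\mathcal F$ has $s\le k$ entries, of which $s'$ are kept. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\lambda(s-2s')-\lambda^2s\ \le\ \ln\bigl((1+\lambda)^{s-s'}(1-\lambda)^{s'}\bigr)\ \le\ \lambda^2k .$$
Hence
$$s-2s'\le2\lambda k.\tag{1}$$

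Now take any $p\in Q$. Cut $V_p(G)$, in list order, into at most $|V_p(G)|/k+1$ pieces of at most $k$ entries each. A piece equals $V_p(I)$, where $I$ is the interval of $G$ from the first entry of the piece to its last. Every piece therefore belongs to $\mathcal F$. Summing (1) over the pieces proves the lemma. □

The net is computed by halving repeatedly:

```
Net(W):
1.  repeat L times, stopping as soon as |W| ≤ b {
2.      cut W into consecutive groups of b entries (the last may be shorter)
3.      halve each group by Lemma 3.2
    }
4.  return W
```

**Corollary 3.3.** **Net**$(W)$ *runs in $O(Z|W|)$ time and satisfies* (N1)–(N3).

*Proof.* Let $N=|W|$, let $W_i$ be the list after $i$ rounds, and let $\ell\le L$ be the number of rounds performed. Because $b$ is even, each round halves the whole list. So if $W$ is cut into consecutive blocks of $2^i$ entries, the last possibly shorter, then $W_i$ has exactly one entry from each block. This gives (N2). It also gives (N3), since any $2^{L+1}$ consecutive entries contain a whole block of size $2^\ell$.

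For $i<\ell$ we have $|W_i|=\lceil N/2^i\rceil>b$. The number of groups in $W_i$ is thus
$$g_i=\left\lceil\frac N{2^ib}\right\rceil\le\frac{2N}{2^ib}=\frac{\varepsilon N}{2^ik}.$$
Summing over $i$ gives the time bound.

For (N1), fix $p\in Q$ and put $v_i=|V_p(W_i)|$. Adding up Lemma 3.2 over the groups gives
$$2v_{i+1}\ge(1-2\lambda)v_i-2\lambda kg_i .$$
Multiplying by $2^i$ and using $2^ikg_i\le\varepsilon N$, we get
$$2^{i+1}v_{i+1}+\varepsilon N\ \ge\ (1-2\lambda)\,(2^iv_i+\varepsilon N).$$
As $(1-2\lambda)^\ell\ge1-2\lambda L=1/2$, it follows that
$$2^\ell v_\ell+\varepsilon N\ \ge\ (v_0+\varepsilon N)/2 .$$
If $v_\ell=0$, then $v_0\le\varepsilon N$, as required. □

Fact 3.1(a) and Corollary 3.3 provide the two routines needed in Lemma 2.2. The factor $d^{O(1)}$ in that lemma is absorbed by $O(d)^{d/2}$, and we obtain:

**Theorem 3.4.** *Given a linear program with $n$ constraints and $d\ge2$ variables, we can find an optimal solution, or report that the program is infeasible or unbounded, in $O(d)^{d/2}(\log d)^{3d}n$ deterministic time on the real RAM.*

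## 4 Remarks

The origin of each factor can be read from the identity $(bk/d^2)^{d/2}=(2/\varepsilon)^{d/2}(k/d)^d$. The first factor is $O(d)^{d/2}$ because reweighting needs $\varepsilon=\Theta(1/d)$. In $k/d=\Theta(\log^3d)$, one logarithm comes from $\ln|\mathcal F|$. The other two come from keeping the relative error of each of the $L$ rounds at $O(1/L)$.

Section 3 uses geometry only through Fact 3.1, which also handles the base case, so no separate appeal to the simplex method is needed. We have not treated the extensions to smallest enclosing balls and LP-type problems that are discussed at the end of [2].
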